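# Approximating the discrete $(r|p)$-centroid problem: additive error $1-1/e$ is optimal unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract** A leader opens $p$ facilities, a follower replies with $r$ facilities, and every customer goes to the nearest one, with ties resolved in favor of the leader. We ask how closely the leader's optimal market share can be approached in randomized polynomial time. For arbitrary distances, sampling from the solution of one linear program gives an expected share that falls short of the optimum by at most $1-1/e\approx0.632$ of the total demand. Unless NP = RP, no smaller constant is possible, even if $p=r$, all weights are equal, and the customers and sites are the same points of a metric space. Under the same assumption, no polynomial algorithm secures 1% of the market whenever the leader can win 63%. We also prove unconditionally that $1-1/e$ is the worst-case additive gap of the linear relaxation of the single-level reformulation, with or without the lifted inequalities.

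**Keywords** Leader–follower problem · Competitive facility location · Hardness of approximation · Integrality gap · Parallel repetition

## 1 Introduction

Two firms enter a market one after the other. The leader selects $p$ sites from a finite list. The follower sees this choice and selects $r$ sites from the same list. A customer brings all of its demand to the nearest open facility and stays with the leader if the two firms are equally close. The discrete $(r|p)$-centroid problem asks for the leader's choice that retains the most demand against the best reply.

The model is due to Hakimi [10]. Noltemeier, Spoerhase and Wirth [11] showed that it is $\Sigma_2^P$-hard and that the follower's share cannot be minimized within a constant factor unless P = NP. The $\Sigma_2^P$-hardness persists in the plane [5, 6], while the discrete problem on a path is polynomial [15]. Roboredo and Pessoa [14] gave a single-level reformulation with exponentially many constraints and strengthened it by lifted inequalities. Alekseeva, Kochetov and Plyasunov [1] built an iterative exact method on it. They experimented with $p=r$ and with customers located at the sites. For the hardest instances they turned to solutions with a gap fixed in advance.

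This raises two questions. Which gap can be promised in polynomial time, and how far can the bound from the relaxed reformulation be from the optimum? We know of no published answer to either. The closest work is by Caragiannis et al. [2] on a different Stackelberg game, in which the strategies are perfect matchings. They obtain additive error $1/2$ of the demand, determine the gap of their relaxation, and prove that error below $1/24$ is NP-hard.

In this paper we show that both questions have the answer $1-1/e$, measured as a fraction of the total demand.

- A randomized polynomial algorithm has expected error at most $1-1/e$ for all distances and all $p$ and $r$ (Theorem 1).
- Unless NP = RP, no such algorithm guarantees a constant positive share on the instances whose optimum is at least $1-1/e-\gamma$, for any fixed $\gamma>0$. This holds for $p=r$, equal weights, and a metric in which customers and sites coincide (Theorem 2).
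- The worst-case additive gap of the linear relaxation is $1-1/e$, even with all lifted inequalities (Theorem 3).

The instances in Theorem 2 have ties. Without ties we prove the weaker lower bound $1/2$, assuming only P ≠ NP (Theorem 4).

The algorithm follows the minimax argument for stable lotteries in committee selection [3, 4]. The lower bound starts from Feige's reduction for maximum coverage [7], whose gap is only $1/e$, and has to overcome two obstacles. First, every site provided for the follower is also available to the leader. We design sites that let the follower answer an unstructured solution facility for facility, but that are no better than random against a planted solution. Second, the follower could answer the planted solution with another solution of the same kind. We therefore need constraint systems that have no other solutions, even partial ones. We derive them from the stable formulas of Paradise [12] by parallel repetition at a random scale.

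Section 2 fixes the notation, and Sect. 3 presents the algorithm. The constraint systems are built in Sect. 4 and converted into location instances in Sect. 5. The lower bounds are proved in Sect. 6. Section 7 lists open questions.

## 2 Problem formulation

Let $I$ be a set of $m$ sites and $J$ a set of $n$ customers, with rational distances $d_{ij}$ and positive rational weights $w_j$. We assume that $\sum_j w_j=1$, $p,r\ge1$ and $p+r\le m$. Put $d(j,X)=\min_{i\in X}d_{ij}$, with $d(j,\emptyset)=\infty$. The leader's market share is described by

$$L(X,Y)=\sum_{j:\ d(j,X)\le d(j,Y)}w_j,\qquad L(X)=\min_{|Y|\le r}L(X,Y),\qquad L^*=\max_{|X|\le p}L(X).$$

An additional facility never hurts its owner, and a follower's facility at a site of $X$ captures nobody. So nothing changes if we require $|X|=p$, $|Y|=r$ and $X\cap Y=\emptyset$. The *error* of a solution $X$ is $L^*-L(X)$.

Let $I_j(Y)=\{i\in I\mid d_{ij}\le d(j,Y)\}$. The single-level reformulation [1, 14] maximizes $L$ over binary $x$ and real $z$ subject to

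$$\sum_{i\in I}x_i=p,\qquad \sum_{i\in I}z_{ij}=1\ \ (j\in J),\qquad 0\le z_{ij}\le x_i\ \ (i\in I,\ j\in J), \tag{1}$$

$$L\le\sum_{j\in J}\sum_{i\in I_j(Y)}w_jz_{ij}\qquad(Y\subseteq I,\ |Y|=r). \tag{2}$$

Its optimum is $L^*$. Allowing $0\le x_i\le1$ gives the *linear relaxation*, with optimum $L_{LP}\ge L^*$. A *lifted inequality* is obtained from (2) by deleting certain terms with $i\in Y$, depending on the alternative sites assigned to the follower's facilities. We shall not need to know which terms these are.

## 3 A randomized algorithm

The algorithm does not look at the follower. It finds a lottery over the leader's solutions that is at least as close as any fixed solution to $1/e$ of the demand, in expectation.

Let $U=\{u\in\mathbb R^I_{\ge0}\mid\sum_iu_i=p\}$, and write $u(N)=\sum_{i\in N}u_i$. Draw $p$ sites independently with probabilities $u_i/p$. The sample meets a set $N$ with probability $\psi_0(u(N))$, where $\psi_0(y)=1-(1-y/p)^p$.

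Let $\psi$ interpolate $\psi_0$ linearly between the points $0,\frac1{3p},\frac2{3p},\dots,1$ and be constant for $y\ge1$. Then $\psi$ is concave and nondecreasing, and $\psi\le\psi_0$ on $[0,p]$. Since $|\psi_0''|\le1$, we have $\psi\ge\psi_0-1/(72p^2)$ on $[0,1]$. On this interval also

$$(1-y/p)^p\le e^{-y-y^2/(2p)}\le e^{-y}-\frac{y^2}{4ep}.$$

Therefore

$$\int_0^1\psi(y)\,dy\ge\frac1e+\frac1{12ep}-\frac1{72p^2}>\frac1e. \tag{3}$$

Let $P$ be the polytope (1). Put $N_{ij}=\{l\in I\mid d_{lj}\le d_{ij}\}$ and

$$\Phi(u,z)=\sum_{j\in J}\sum_{i\in I}w_jz_{ij}\,\psi(u(N_{ij})).$$

**Lemma 1** *One can find in polynomial time a vector $u\in U$ such that $\Phi(u,z)\ge1/e$ for all $(x,z)\in P$.*

*Proof* Take $(x,z)\in P$ and a customer $j$. Number the sites by nondecreasing distance from $j$. Then $x(N_{ij})\ge z_{1j}+\dots+z_{ij}$, so

$$\sum_i z_{ij}\psi(x(N_{ij}))\ge\sum_i z_{ij}\psi(z_{1j}+\dots+z_{ij})\ge\int_0^1\psi(y)\,dy.$$

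Thus $x\in U$ and $\Phi(x,z)\ge1/e$ by (3). The function $\Phi$ is concave in $u$ and linear in $z$, so the minimax theorem gives $\max_U\min_P\Phi=\min_P\max_U\Phi\ge1/e$.

Dualizing the inner minimum turns $\max_U\min_P\Phi$ into the problem of maximizing $\sum_j\lambda_j-p\lambda_0$ subject to

$$\lambda_j-\beta_{ij}\le w_j\psi(u(N_{ij})),\qquad\sum_j\beta_{ij}\le\lambda_0,\qquad\beta\ge0,\qquad u\in U.$$

Since $\psi$ is the minimum of $3p+1$ affine functions, this is a linear program of polynomial size. □

The algorithm computes this $u$, draws $p$ sites as above, and returns the set $X$ of sites drawn.

**Theorem 1** *For every instance, $\mathbb E\,L(X)\ge L_{LP}-(1-1/e)\ge L^*-(1-1/e)$.*

*Proof* Let $(x,z)$ be optimal for the linear relaxation. Regard $w_jz_{ij}$ as a probability distribution on pairs $(i,j)$. For fixed $X$, let $q(X)$ be the probability that $d(j,X)\le d_{ij}$.

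For every $Y$ with $|Y|=r$, the event $d_{ij}\le d(j,Y)$ has probability at least $L_{LP}$ by (2). When both events occur, the leader keeps $j$. Hence $L(X)\ge L_{LP}+q(X)-1$. Finally, $d(j,X)\le d_{ij}$ means that $X$ meets $N_{ij}$, so $\mathbb E\,q(X)\ge\Phi(u,z)\ge1/e$. □

Note that the follower replies after seeing the sampled set, and that the lottery does not depend on $r$.

## 4 Tests with a unique solution

### 4.1 Two known results

Fix positive integers $Q,B$ and a number $\alpha>0$. By a *formula* we mean a CNF formula in which each clause is a list of $Q$ literals and each variable has between 1 and $B$ occurrences.

**Definition 1** A formula is *stable* if it has a satisfying assignment $\chi^*$ such that every assignment differing from $\chi^*$ on a fraction $y$ of the variables violates at least a fraction $\alpha y$ of the clauses. It is *far* if every assignment violates at least a fraction $\alpha$ of the clauses.

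The first result was stated as Hypothesis 1 by Friggstad, Khodamoradi and Salavatipour [9] and proved by Paradise [12].

**Fact 1** *For some constants $Q,B,\alpha$ there is a randomized polynomial reduction from SAT to formulas with the following properties. Every unsatisfiable input is mapped to a far formula. Every satisfiable input is mapped to a stable formula with at least inverse polynomial probability.*

The second result is the qualitative form of Rao's concentration bound [13].

**Fact 2** *Let $\gamma,\eta>0$, and consider a two-prover one-round game of value at most $\omega_0$. If $T$ is large enough in terms of $\gamma$, $\eta$ and the number of possible answers, then in $T$ parallel rounds the provers win at least $(\omega_0+\gamma)T$ rounds with probability at most $\eta$.*

### 4.2 The repeated game

In the clause–variable game, the referee picks a uniformly random occurrence of a variable $\xi$ in a clause $C$. The first prover receives $C$ and returns an assignment to its variables that satisfies it. The second prover receives $\xi$ and returns a value. The round is *consistent* if the answers agree on $\xi$.

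For a stable formula, a value of $\xi$ is *wrong* if it differs from $\chi^*(\xi)$. For a far formula, we call every value wrong.

**Lemma 2** *For all $\theta,\eta>0$ there is $T_0(\theta,\eta)$ with the following property. For every stable or far formula and all strategies in $T\ge T_0$ parallel rounds, the probability that all rounds are consistent and at least $\theta T$ answers of the second prover are wrong is at most $\eta$.*

*Proof* Consider one round first. The second prover's strategy is an assignment. Let $\omega$ be the probability that its answer is wrong. In the stable case the assignment differs from $\chi^*$ on at least a fraction $\omega/B$ of the variables. So in both cases it violates at least a fraction $\alpha\omega/B$ of the clauses. With $b=\lceil QB/\alpha\rceil$, the round is therefore inconsistent with probability at least $\omega/b$.

Define an auxiliary game in which the two provers also receive independent uniform residues $\rho_1$ and $\rho_2$ modulo $b+1$, one each. If $\rho_1+\rho_2\equiv0$, they win when the second answer is wrong. Otherwise they win when the round is consistent.

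Fix their strategies and $\rho_2$, and let $\omega$ be the conditional probability of a wrong answer. The preceding bound applies to each value of $\rho_1$. So the conditional probability of winning is at most

$$\frac{\omega+b(1-\omega/b)}{b+1}=\frac b{b+1}.$$

Hence the auxiliary game has value at most $b/(b+1)$.

Now let the provers use the strategies of the lemma in $T$ rounds of the auxiliary game, ignoring the residues. Condition on clauses and variables for which the event of the lemma occurs. Rounds with a wrong answer are then won surely, and the others are won independently with probability $b/(b+1)$. The expected fraction of wins is at least $(b+\theta)/(b+1)$.

For large $T$, Chebyshev's inequality shows that the fraction is at least $(b+\theta/2)/(b+1)$ with conditional probability at least $1/2$. By Fact 2, the unconditional probability of so many wins is at most $\eta/2$ for large $T$. The lemma follows. □

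### 4.3 The tests

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put

$$k=8/\varepsilon^3,\qquad\eta=\varepsilon^3/(32k^4),\qquad M=1/\eta.$$

Lemma 2 says nothing about answers that are wrong in only a few coordinates. We deal with them by comparing answers on a random subset of the coordinates, much as in [8], and by drawing the size of this subset from many widely separated scales.

Let $\theta_1=1/2$. For $h=1,\dots,M$ choose an integer $T_h$ and define $\theta_{h+1}$ by

$$T_h\ge\max\{T_0(\theta_h,\eta),\ 2/(\eta\theta_h)\},\qquad\theta_{h+1}=\eta/(2T_h).$$

The numbers $\theta_h$ decrease, so the intervals $(\eta/T_h,2\theta_h)=(2\theta_{h+1},2\theta_h)$ are disjoint. Put $T=\max_hT_h$.

Given a formula, let $V$ be the set of $T$-tuples of its clauses. A *label* of $v=(C_1,\dots,C_T)$ is a tuple $a=(a_1,\dots,a_T)$, where $a_\tau$ is a satisfying assignment to the variables of $C_\tau$. A random *test* $t$ is generated as follows.

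1. Choose variables $\xi_1,\dots,\xi_T$ independently, each as in the clause–variable game.
2. For each *position* $s\in\mathbb Z_k$, independently form $v_s\in V$. Its $\tau$-th clause is the clause of a uniformly random occurrence of $\xi_\tau$, chosen independently for each $\tau$.
3. Choose $h\in\{1,\dots,M\}$ uniformly, and then a uniform subset $S\subseteq\{1,\dots,T\}$ of size $T_h$.

Elements of $R=\{0,1\}^T$ are called *words*. For a label $a$ of $v_s$, the word $\pi_{t,s}(a)$ has $\tau$-th bit $a_\tau(\xi_\tau)$ if $\tau\in S$, and $0$ otherwise.

The same distribution arises if we first choose $v_0$ uniformly, then an occurrence in each of its clauses, and then the rest. All choices after $v_0$ can be made with one uniform element of a set of constant size

$$\Delta=Q^T(B!)^{T(k-1)}M\,T!.$$

We therefore regard the tests as a list $\mathcal T$ of $\Delta|V|$ equally likely elements. Each $v_s$ is uniform on $V$. Hence every $v\in V$ occurs in exactly $\Delta$ tests at each position.

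For a stable formula, $\chi^*$ induces a label $a_v^*$ of every $v$. The word $\pi_{t,s}(a^*_{v_s})$ does not depend on $s$, and we call it the *planted word* of $t$. For a far formula no word is planted.

**Definition 2** A set $Z$ of pairs $(v,a)$, where $a$ is a label of $v$, *collides* in test $t$ at word $\ell$ if there are positions $s\ne s'$ and pairs $(v_s,a),(v_{s'},a')\in Z$ with $\pi_{t,s}(a)=\pi_{t,s'}(a')=\ell$.

**Lemma 3** *Let the formula be stable or far, and let $|Z|\le|V|$. Then $Z$ collides at a non-planted word in at most a fraction $\varepsilon$ of the tests.*

*Proof* Let $\sigma$ and $\sigma'$ each assign one label to every $v$, and fix $s\ne s'$. We claim that

$$\Pr_t\big[\pi_{t,s}(\sigma(v_s))=\pi_{t,s'}(\sigma'(v_{s'}))\text{ and this word is not planted}\big]\le4\eta. \tag{4}$$

Call a coordinate $\tau$ wrong if the $\tau$-th component of $\sigma'(v_{s'})$ gives $\xi_\tau$ a wrong value. Let $y$ be the fraction of wrong coordinates among all $T$. It is independent of $(h,S)$. Let $\nu$ be the number of wrong coordinates in $S$. Given steps 1 and 2 and the value of $h$, the variable $\nu$ is hypergeometric, with mean $yT_h$ and variance at most $yT_h$.

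The event in (4) implies $\nu\ge1$. So it implies one of the following four events.

- $\eta/T_h<y<2\theta_h$. The intervals are disjoint, so the probability is at most $1/M=\eta$.
- $y\le\eta/T_h$ and $\nu\ge1$. The probability is at most $\eta$ by Markov's inequality.
- $y\ge2\theta_h$ and $\nu<\theta_hT_h$. Given such $y$ and $h$, Chebyshev's inequality bounds the probability by $4/(yT_h)\le\eta$.
- The two words are equal and $\nu\ge\theta_hT_h$.

For the last event, fix $h$, $S$ and all choices in the coordinates outside $S$. For every $\tau\in S$ and every variable, also fix in advance the occurrence that position $s'$ will use if $\xi_\tau$ is that variable. Then $\sigma(v_s)$ depends only on the clauses of $v_s$ indexed by $S$, and $\sigma'(v_{s'})$ depends only on $(\xi_\tau)_{\tau\in S}$. They define strategies for $T_h$ parallel rounds, and equality of the words means that all rounds are consistent. Lemma 2 bounds the probability by $\eta$. This proves (4).

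Put $\kappa=2k/\varepsilon$. At most a fraction $1/\kappa$ of the tuples $v$ have more than $\kappa$ labels in $Z$. These tuples occur in at most a fraction $k/\kappa=\varepsilon/2$ of the tests. The labels of the other tuples are covered by $\kappa$ labelings. Summing (4) over pairs of labelings and pairs of positions gives at most $4\eta\kappa^2k^2=\varepsilon/2$. □

## 5 The location instances

### 5.1 Construction

Given a formula, put $p=r=|V|$ and $K=p/\varepsilon$.

*Customers.* There is one customer $j=(t,f,g,c)$ for each test $t$, function $f:R\to\mathbb Z_k$, and pair of residues $g\in\mathbb Z_k$, $c\in\mathbb Z_K$. All weights are equal.

*Atoms.* An *atom* is a triple $(t,s,\ell)\in\mathcal T\times\mathbb Z_k\times R$. It *covers* the customers $(t,f,g,c)$ with $f(\ell)=s$. Its *depth* for such a customer is $(s+g)\bmod k\in\{0,\dots,k-1\}$. Every atom covers weight $1/(k\Delta p)$. For a set $A$ of atoms, let $D_j(A)$ be the least depth of an atom of $A$ that covers $j$. If there is none, put $D_j(A)=k$.

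*Label sites.* Each pair $i=(v,a)$, with $a$ a label of $v$, is a site. It owns the set $A_i$ of the $k\Delta$ atoms $(t,s,\pi_{t,s}(a))$ for which $v$ is at position $s$ of $t$. Its distances are

$$d_{ij}=2D_j(A_i)+1. \tag{5}$$

*Shadow sites.* A set $A$ of atoms, possibly empty, is *admissible* if

- it has at most $k\Delta$ atoms,
- its atoms belong to at most $3\Delta/\varepsilon$ tests, and
- no two of its atoms have both the same test and the same word.

For each admissible $A$ and each $c'\in\mathbb Z_K$ there is a site $i=(A,c')$, which owns the atoms of $A$. Its distance from $j=(t,f,g,c)$ is

$$d_{ij}=2D_j(A)+\frac{(c'-c)\bmod K}{K}. \tag{6}$$

At equal depth, a shadow site is thus strictly closer than a label site. The $K$ sites with the same $A$ are ranked cyclically, as in Condorcet's paradox.

The numbers $k$, $T$ and $\Delta$ are constants, so the instance is built in polynomial time. Also $m\ge K\ge p+r$.

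### 5.2 Solutions with few collisions

**Lemma 4** *Let $|X|\le p$. If the label sites of $X$ collide, at any word, in at most a fraction $\varepsilon$ of the tests, then $L(X)\le3\varepsilon$.*

*Proof* We construct a reply $Y$. For each shadow site $(A,c')\in X$, put $(A,c'-1)$ into $Y$.

Let $X$ have $q$ label sites. They own at most $qk\Delta$ distinct atoms. Discard the atoms of every test in which these sites collide. Also discard the atoms of every test that contains fewer than $\varepsilon k$ of them. Each step removes atoms that together cover weight at most $\varepsilon$.

List the remaining atoms test by test, and cut the list into consecutive groups of $k\Delta$ atoms, the last group possibly smaller. There are at most $q$ groups. Each group meets at most $\Delta/\varepsilon+2\le3\Delta/\varepsilon$ tests, and the remaining atoms of one test have distinct words. So each group $A$ is admissible, and we put $(A,0)$ into $Y$. If $Y$ is still empty, add $(\emptyset,0)$. Then $|Y|\le p=r$.

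Consider a customer $j=(t,f,g,c)$ such that no discarded atom covers $j$ and $X$ has no site of the form $(A,c)$. These customers have weight at least $1-2\varepsilon-p/K=1-3\varepsilon$. For each of them, every site of $X$ is strictly farther than some site of $Y$:

- A shadow site $(A,c')$ is beaten by $(A,c'-1)$, because $c'\ne c$.
- A label site with $D_j<k$ is beaten by the group containing the atom that attains $D_j$.
- A label site with $D_j=k$ is beaten by every shadow site.

Hence the follower captures all these customers. □

### 5.3 A bound on the follower's gain

Suppose that a word $\ell_t$ is selected for each test $t$. Exactly one of the atoms $(t,s,\ell_t)$, $s\in\mathbb Z_k$, covers the customer $j=(t,f,g,c)$. Its depth is

$$G_j=(f(\ell_t)+g)\bmod k.$$

**Lemma 5** *Let $|Y|\le r$. Suppose that the label sites of $Y$ collide at a word other than $\ell_t$ in at most a fraction $\varepsilon$ of the tests $t$. Then the customers with $d(j,Y)\ge2G_j+1$ have weight at least $1-1/e-5\varepsilon$.*

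*Proof* By (5) and (6), the inequality $d(j,Y)<2G_j+1$ requires a label site of $Y$ with $D_j<G_j$ or a shadow site of $Y$ with $D_j\le G_j$. An atom with word $\ell_t$ can cover $j$ only at depth $G_j$. So one of the following must hold.

(a) The customer is covered by an atom $(t,s,\ell_t)$ of a shadow site of $Y$.

(b) The customer is covered at depth at most $G_j$ by an atom $(t,s,\ell)$ of a site of $Y$, with $\ell\ne\ell_t$.

A shadow site owns at most $3\Delta/\varepsilon$ atoms of the form $(t,s,\ell_t)$. Hence (a) has weight at most

$$p\cdot\frac{3\Delta}{\varepsilon}\cdot\frac1{k\Delta p}=\frac3{\varepsilon k}\le\varepsilon. \tag{7}$$

To bound (b), call a test *good* if it has no collision of the kind in the statement and at most $3/\varepsilon^2$ shadow sites of $Y$ own atoms in it. On average at most $3/\varepsilon$ shadow sites of $Y$ own atoms in a test. So at least a fraction $1-2\varepsilon$ of the tests are good.

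Let $A_Y$ be the set of all atoms owned by sites of $Y$. In a good test, each word $\ell\ne\ell_t$ occurs in at most $1+3/\varepsilon^2\le\varepsilon k/2$ atoms of $A_Y$.

For a uniformly random customer, the quantities $t$, $g$ and $G=G_j$ are independent and uniform. Given these three, the values $f(\ell)$, $\ell\ne\ell_t$, are independent and uniform. Let $\mu_\ell$ be the number of atoms $(t,s,\ell)\in A_Y$ with $(s+g)\bmod k\le G$, and put $\mu=\sum_{\ell\ne\ell_t}\mu_\ell$. If $t$ is good, the conditional probability that (b) fails is

$$\prod_{\ell\ne\ell_t}\Big(1-\frac{\mu_\ell}k\Big)\ge e^{-(1+\varepsilon)\mu/k},$$

since $1-y\ge e^{-(1+\varepsilon)y}$ for $0\le y\le\varepsilon/2$.

We have $|A_Y|\le pk\Delta=k|\mathcal T|$, so a test contains at most $k$ atoms of $A_Y$ on average. Given $t$ and $G$, each of them satisfies $(s+g)\bmod k\le G$ with probability $(G+1)/k$. Thus $\mathbb E[\mu\mid G]\le G+1$. By Jensen's inequality, (b) fails with probability at least

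$$\mathbb E\,e^{-(1+\varepsilon)\mu/k}-2\varepsilon\ \ge\ \frac1k\sum_{G=0}^{k-1}e^{-(1+\varepsilon)(G+1)/k}-2\varepsilon\ \ge\ \int_0^1e^{-y}dy-\frac1k-3\varepsilon.$$

Subtracting (7) and using $1/k\le\varepsilon$ completes the proof. □

## 6 Lower bounds

### 6.1 Hardness of approximation

**Theorem 2** *Let $\gamma>0$. Consider instances with $p=r$, $I=J$, equal weights, and a metric whose nonzero distances lie in $[1,2]$. Unless NP = RP, no randomized polynomial algorithm achieves $\mathbb E\,L(X)\ge\gamma$ on all such instances with $L^*\ge1-1/e-\gamma$. Consequently, unless NP = RP, no such algorithm guarantees an expected error bounded by a constant smaller than $1-1/e$.*

*Proof* Choose $\varepsilon\le\gamma/6$. Apply Fact 1 to an input of SAT and build the instance of Sect. 5.1.

Suppose that the formula is stable. Let $X^*=\{(v,a_v^*)\mid v\in V\}$, and let $\ell_t$ be the planted word of $t$. The atoms owned by $X^*$ are exactly the triples $(t,s,\ell_t)$, so $d(j,X^*)=2G_j+1$. By Lemma 3, every $Y$ with $|Y|\le r$ satisfies the hypothesis of Lemma 5. Hence

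$$L(X^*)\ge1-1/e-5\varepsilon. \tag{8}$$

Next we bring the instance into the required form, whatever the formula. The new points are the $m$ old sites and $3m/\varepsilon$ copies of each old customer. Every point is both a site and a customer, and all weights are equal. The distance between an old site $i$ and a copy of $j$ is $1+d_{ij}/(2k+2)<2$. All other distances between distinct points equal 2. This is a metric.

Write $L'$ for shares in the new instance, and let $I$ still denote the old sites. Take solutions $X'$ and $Y'$ of size $p$. An unoccupied copy of $j$ chooses between them exactly as $j$ chooses between $X'\cap I$ and $Y'\cap I$. At most $2p\le m$ copies are occupied, and there are $m$ further points. It follows that

$$|L'(X',Y')-L(X'\cap I,Y'\cap I)|\le\varepsilon.$$

So $L'(X')\le L(X'\cap I)+\varepsilon$ for all $X'$. In the stable case, (8) also gives $L'(X^*)\ge1-1/e-\gamma$.

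Now suppose that an algorithm as in the statement exists. Run it on the new instance to obtain $X'$. Accept if the label sites of $X'$ collide in more than a fraction $\varepsilon$ of the tests. This condition can be checked in polynomial time.

For a far formula no word is planted, so by Lemma 3 we never accept. For a stable formula, $\mathbb E\,L'(X')\ge6\varepsilon$, so $L'(X')>4\varepsilon$ with probability at least $2\varepsilon$. In that event $L(X'\cap I)>3\varepsilon$, and we accept by Lemma 4. Polynomially many repetitions of the whole procedure place SAT in RP.

Finally, an algorithm with expected error at most $1-1/e-2\gamma$ would achieve $\mathbb E\,L(X)\ge\gamma$ whenever $L^*\ge1-1/e-\gamma$. □

Under the same assumption, Theorem 2 also excludes every constant multiplicative guarantee for the leader's share.

### 6.2 The gap of the single-level reformulation

**Theorem 3** *Every instance satisfies $L_{LP}-L^*\le1-1/e$. For every $\gamma>0$ there is an instance with $p=r$ and $L^*\le\gamma$ whose linear relaxation has value at least $1-1/e-\gamma$, even after all lifted inequalities are added.*

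*Proof* The first claim follows from Theorem 1.

For the second, take $\varepsilon\le\gamma/6$ and the formula consisting of all eight clauses on three distinct variables. It is far, with $Q=3$, $B=8$ and $\alpha=1/8$. By Lemmas 3 and 4, the instance of Sect. 5.1 has $L^*\le3\varepsilon$.

Call a label *odd* if each of its $T$ assignments makes an odd number of the literals of its clause true. Every $v$ has $4^T$ odd labels. For a uniformly random odd label $a$ of $v_s$, the word $\pi_{t,s}(a)$ is uniform on the set $R_t$ of words that vanish outside $S$.

Put $x_i=4^{-T}$ for the sites with odd labels and $x_i=0$ for all other sites. For $j=(t,f,g,c)$, put $z_{ij}=x_i$ if $i=(v_s,a)$ and $f(\pi_{t,s}(a))=s$ for some $s$. Put $z_{ij}=0$ otherwise.

A site qualifies for at most one $s$, because $v_s=v_{s'}$ implies $\pi_{t,s}=\pi_{t,s'}$. Its distance from $j$ is then $2((s+g)\bmod k)+1$. The total mass assigned through position $s$ is the fraction of words $\ell\in R_t$ with $f(\ell)=s$. These fractions sum to 1, so (1) holds.

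Now choose each $\ell_t\in R_t$ uniformly at random. By the preceding description, the right side of (2) is the expected weight of the customers with $2G_j+1\le d(j,Y)$. By Lemmas 3 and 5, this weight is at least $1-1/e-5\varepsilon$ for every choice of the words.

A label site covers weight at most $1/p$. So the terms of (2) with $i\in Y$ sum to at most $r4^{-T}/p\le\varepsilon$. Therefore $(x,z)$ with $L=1-1/e-6\varepsilon$ satisfies (2) and all lifted inequalities. □

### 6.3 Instances without ties

**Theorem 4** *Let $0<\gamma<1/4$. It is NP-hard to distinguish $L^*\ge1/2-\gamma$ from $L^*\le\gamma$, even if $p=r$ and no customer is equally far from two sites. Unless P = NP, no deterministic polynomial algorithm for these instances has error bounded by a constant smaller than $1/2$.*

*Proof* For $Q=3$, $B=5$ and some $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from far ones [7]. Build the instance of Sect. 5.1 with $\varepsilon\le\gamma/3$, and number the sites $1,\dots,m$. Split each customer $j$ into two halves. Add $i/(K(m+1))$ to $d_{ij}$ for one half and $(m+1-i)/(K(m+1))$ for the other. This preserves all strict comparisons and breaks each tie in opposite ways for the two halves.

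The proof of Lemma 4 uses only strict comparisons, so the lemma remains valid. With Lemma 3 it gives $L^*\le3\varepsilon$ for a far formula.

For a satisfiable formula, define $X^*$ and the words $\ell_t$ from any satisfying assignment, as before. A site of $Y$ can capture a half of $j$ only if it has $D_j\le G_j$. Charge that half to the site and to the atom attaining $D_j$. There are three cases.

- The atom has a word other than $\ell_t$. On the customers that it covers, its depth and $G_j$ are independent and uniform. It is charged at most a fraction $(k+1)/(2k)$ of their weight.
- The atom has word $\ell_t$ and the site is a label site. The site was tied with the leader's nearest site, so it wins at most one half of each such customer.
- The atom has word $\ell_t$ and the site is a shadow site. These charges total at most $\varepsilon$ by (7).

There are at most $pk\Delta$ pairs of a site of $Y$ and one of its atoms, and each atom covers weight $1/(k\Delta p)$. Hence $L(X^*)\ge1-(k+1)/(2k)-\varepsilon\ge1/2-2\varepsilon$. This proves the first claim.

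An algorithm with error below $1/2-5\varepsilon$ would return $X$ with $L(X)>3\varepsilon$ for every satisfiable formula. Counting collisions, as in Theorem 2, would then distinguish satisfiable formulas from far ones. Since $\varepsilon$ can be arbitrarily small, the second claim follows. □

## 7 Conclusions

For general distances with ties resolved in favor of the leader, and assuming NP ≠ RP, the smallest constant additive error attainable in expectation in polynomial time is $1-1/e$. The same constant is the worst-case gap of the relaxed single-level reformulation, and the lifted inequalities do not reduce it. Both worst cases occur at $p=r$. The root gaps of a few percent reported in [1, 14] must therefore come from the structure of the test instances. Our instances are very large, and our lower bounds say nothing about the Euclidean plane.

Several questions remain. The guarantee of Theorem 1 holds in expectation, and evaluating a sample requires solving the follower's problem. We do not know whether a deterministic polynomial algorithm attains the same error. For instances without ties, our results place the threshold only between $1/2$ and $1-1/e$. It would also be useful to know the threshold for each ratio $r/p$, and for methods that may call an integer programming solver polynomially many times.

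## References

1. Alekseeva, E., Kochetov, Y., Plyasunov, A.: An exact method for the discrete $(r|p)$-centroid problem. J. Glob. Optim. **63**, 445–460 (2015)
2. Caragiannis, I., Kollias, K., Roghani, M., Schild, A., Sinop, A.K.: Deterministic Stackelberg strategies in robotaxi assignment games. arXiv:2610.04030 (2026)
3. Charikar, M., Lassota, A., Ramakrishnan, P., Vetta, A., Wang, K.: Six candidates suffice to win a voter majority. arXiv:2411.03390 (2024)
4. Cheng, Y., Jiang, Z., Munagala, K., Wang, K.: Group fairness in committee selection. ACM Trans. Econ. Comput. **8**(4) (2020)
5. Davydov, I., Kochetov, Y., Plyasunov, A.: On the complexity of the $(r|p)$-centroid problem in the plane. TOP **22**(2), 614–624 (2014)
6. de Berg, M., Kisfaludi-Bak, S., Mehr, M.: On one-round discrete Voronoi games. arXiv:1902.09234 (2019)
7. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**(4), 634–652 (1998)
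8. Feige, U., Kilian, J.: Two-prover protocols—low error at affordable rates. SIAM J. Comput. **30**(1), 324–346 (2000)
9. Friggstad, Z., Khodamoradi, K., Salavatipour, M.R.: Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. In: Proc. SODA (2019). arXiv:1807.05443
10. Hakimi, S.L.: On locating new facilities in a competitive environment. Eur. J. Oper. Res. **12**, 29–35 (1983)
11. Noltemeier, H., Spoerhase, J., Wirth, H.: Multiple voting location and single voting location on trees. Eur. J. Oper. Res. **181**, 654–667 (2007)
12. Paradise, O.: Smooth and strong PCPs. Comput. Complex. **30** (2021). ECCC TR19-023
13. Rao, A.: Parallel repetition in projection games and a concentration bound. SIAM J. Comput. **40**(6), 1871–1891 (2011)
14. Roboredo, M.C., Pessoa, A.A.: A branch-and-cut algorithm for the discrete $(r|p)$-centroid problem. Eur. J. Oper. Res. **224**(1), 101–109 (2013)
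15. Spoerhase, J., Wirth, H.: $(r,p)$-centroid problems on paths and trees. Theor. Comput. Sci. **410**(47–49), 5128–5137 (2009)
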